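# Exact and Conservative Conformal Prediction for Time-Dependent PDEs with Estimated Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate for a time-dependent PDE is calibrated at one time and used at another, when the state has a different law. For linear equations with Gaussian initial data, Stiller, Schneider and Hüllermeier restore conformal coverage by likelihood-ratio weighting. If the means and covariances must be estimated, their guarantee loses coverage and rests on an intractable optimization. We determine how far this can be improved. First, we give closed-form weights with coverage exactly $1-\alpha$ under the same hypotheses. Second, we prove a sharp threshold. Suppose there are $p$ grid points, $n$ calibration scores, and $N_0$ and $N_1$ observed states at the two times, whose laws have Kullback–Leibler divergence $D$. For subexponential $n$ and comparable covariances, exact coverage becomes compatible with finite bands at
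$$\log n\;\sim\; D+\frac{p^2}{4}\Big(\frac1{N_0}+\frac1{N_1}\Big).$$
Below this threshold every exact calibration rule is asymptotically trivial. Finally, if coverage may exceed $1-\alpha$, the quadratic term disappears, and the number of states needed at each time drops to $(1+o(1))p$.

## 1 Introduction

Learned surrogates predict the evolution of a physical field much faster than numerical solvers, but they come without error bounds. Conformal prediction (CP) [3] supplies such bounds when calibration and test data are exchangeable. An evolving field violates this condition.

Stiller et al. [1] observe that a discretized linear PDE keeps Gaussian states Gaussian. The likelihood ratio between two times is then explicit, and weighted conformal prediction (WCP) [2] applies. They also show that WCP returns infinite bands once the drift is large. For their drift equation, the relevant size is an effective dimension $p_{\mathrm{eff}}$, which can stay bounded as the number $p$ of grid points grows.

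**Estimated moments.** For measured data, the moments in the likelihood ratio are unknown. Proposition 4.6 of [1] uses more than $p$ additional states at each time to build a confidence region of level $1-\eta$. It takes the largest WCP threshold over this region and obtains coverage $1-\alpha-\eta$.

**What remains open.** The authors of [1] call this procedure intractable and leave tractable special cases to future work. Their experiments use plug-in estimates, which have no guarantee and undercover in their ablation on fine grids. This leaves two questions. Can the full guarantee be had tractably? And how many states does any method need before its bands are finite?

**Our contributions.**

1. We give closed-form weights with coverage exactly $1-\alpha$ for all unknown means and covariances (Theorem 4.1).
2. We prove a lower bound for all exact calibration rules, which these weights attain including the constant (Theorem 4.2). Even without drift, exact coverage requires order $p^2/\log n$ states.
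3. We show that conservative coverage is much cheaper. For any $\epsilon>0$, an explicit rule works with $(1+\epsilon)p$ states at each time, and no rule works with $(1-\epsilon)p$ (Theorems 4.4 and 4.5).
4. We show that the robust bands of [1] remain infinite until the sample size reaches order $p^3/\log^2 n$ (Proposition 4.6).

## 2 Related work

**Estimated weights.** Lei and Candès [4] bound the coverage loss of WCP by the $L^1$ error of the weights. Pournaderi [5] derives limit laws for the coverage in a fixed parametric model. For unrestricted unknown shifts, finite-sample validity forces trivial sets [6, 7]. Gibbs et al. [8] cover all likelihood ratios in a finite-dimensional linear space, but no such space contains all Gaussian ratios.

**Worst-case calibration.** Park et al. [9] and Jin et al. [10] optimize over a set of plausible weights, as [1] does. Cauchois et al. [11] raise the quantile level to cover a divergence ball. Our conservative rule follows the latter idea. It adds a finite-sample certificate for the radius that is accurate even when the covariances cannot be estimated consistently. For the log-determinant term it uses, see also [12].

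**Conditioning on sufficient statistics.** This device underlies the on-line compression models of [3] and the conditional knockoffs of Huang and Janson [13], which are the closest precedent for Theorem 4.1. Conformal weights for a general known joint density appear in [2, 14]. The passage from exact to conditional validity is classical Neyman structure [15], which Tibshirani et al. [16] apply to exchangeable CP.

**Lower bounds.** For known shifts, minimax calibration errors are governed by the $\chi^2$ divergence [17, 18]. The condition $\log n>D$ is the importance-sampling barrier of Chatterjee and Diaconis [19]. Our additional term arises because a sample point can be traced from high-dimensional summary statistics, as in [20]. Theorem 4.5(b) builds on the random hyperplane of Eldan [21], who used it to show that $p/3$ samples do not suffice for inverse covariance estimation. To our knowledge, the thresholds for unknown moments and the gap between exact and conservative coverage are new.

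## 3 Background

### 3.1 Weighted conformal prediction

Let $S_1,\dots,S_n$ be calibration scores with weights $w_i\ge0$, scaled so that the test point has weight $1$. With an independent $\xi\sim\mathrm{Unif}[0,1]$, the smoothed WCP threshold is
$$\hat q=\sup\{v\in\mathbb R:\pi(v)>\alpha\},\qquad \pi(v)=\frac{\xi+\sum_i w_i\mathbf 1\{S_i\ge v\}}{1+\sum_i w_i}.\tag{1}$$
For real $v$, we have $v\le\hat q$ if and only if $\pi(v)>\alpha$. Setting $\xi=1$ gives ordinary WCP. Setting also $w_i=1$ gives split CP, whose threshold at miscoverage $\beta$ is finite if and only if $(n+1)\beta\ge1$.

### 3.2 Wishart matrices

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $G=\nu(I+E)$ be a standard $p\times p$ Wishart matrix with $\nu\ge p$ degrees of freedom, and let $M$ be a fixed symmetric matrix.

- **(W1)** The density of $G$ is proportional to $(\det G)^{(\nu-p-1)/2}e^{-\operatorname{tr}G/2}$. Its determinant is a product of independent $\chi^2_j$ variables, $\nu-p<j\le\nu$. For fixed $v\neq0$, $|v|^2/v^\top G^{-1}v\sim\chi^2_{\nu-p+1}$ [22, Ch. 3].
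- **(W2)** With probability at least $1-2e^{-x^2/2}$, the square roots of all eigenvalues of $G$ lie within $\sqrt p+x$ of $\sqrt\nu$ [23]. In particular, $\|E\|=O_P(\sqrt{p/\nu})$.
- **(W3)** The variable $\operatorname{tr}(ME)$ has mean $0$ and variance $2\|M\|_F^2/\nu$. The variable $\|E\|_F^2$ has mean $p(p+1)/\nu$. By the Gaussian Poincaré inequality and (W2), its variance is at most $16\,\mathbb E\operatorname{tr}(E^2(I+E))/\nu=O(p^2/\nu^2)$.
- **(W4)** If $r=\nu-p-1>2$, then $r\operatorname{tr}(G^{-1}M)$ has mean $\operatorname{tr}M$ and variance $\frac{2(\operatorname{tr}M)^2+2r\|M\|_F^2}{(r+1)(r-2)}$ [24].

## 4 CP with estimated moments

The table summarizes our results when there is no drift and equally many states are observed at both times.

| Coverage | States per time for finite bands | Result |
|---|---|---|
| $\ge1-\alpha-\eta$, robust WCP of [1] | at least order $p^3/\log^2n$, among sizes above $(1+\epsilon)p$ | Proposition 4.6 |
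| $=1-\alpha$, best rule | $(1+o(1))\,p^2/(2\log n)$ | Theorems 4.1, 4.2 |
| $\ge1-\alpha$, best rule | $(1+o(1))\,p$ | Theorems 4.4, 4.5 |

### 4.1 Problem setting

**States.** The discretized state has law $P=\mathcal N(\mu_0,\Sigma_0)$ at calibration time and $Q=\mathcal N(\mu_1,\Sigma_1)$ at test time, $j\ge1$ steps later. Both laws are unknown and nondegenerate on $\mathbb R^p$.

Every such pair arises from an affine scheme $S_\delta(x)=Ax+b$. Indeed, let $A$ be the positive $j$th root of the positive definite solution of $M\Sigma_0M=\Sigma_1$, and choose $b$ to match the means. We write $f_0,f_1$ for the densities, $\ell=\log(f_1/f_0)$, and $D=\mathrm{KL}(Q\|P)$.

**Datasets.** We observe calibration inputs $X_1,\dots,X_n\sim P$, a test input $Z\sim Q$, and estimation samples of sizes $m_0$ from $P$ and $m_1$ from $Q$. All are independent. The total numbers of states at the two times are
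$$N_0=n+m_0,\qquad N_1=m_1+1.$$
Estimation sample $k$ has mean $\hat\mu_k$ and sample covariance $W_k/(m_k-1)$. We put $r_k=m_k-p-2$.

A surrogate $\hat S$ has score function $s(x)=\|S_\delta(x)-\hat S(x)\|_\infty$. Conformal guarantees hold for every surrogate, so $s$ is an arbitrary Borel function into $[0,\infty)$. We call $s$ *tie-free* if its level sets are Lebesgue null.

**Calibration rules.** A *rule* computes a threshold $\hat q\in[-\infty,\infty]$ from all these states, the scores $s(X_1),\dots,s(X_n)$, and independent randomness. Its band is $\{y:\|y-\hat S(Z)\|_\infty\le\hat q\}$. Plug-in WCP and robust WCP are both rules. For fixed $\alpha\in(0,1)$, a rule is

- *valid* if $\mathbb P(s(Z)\le\hat q)\ge1-\alpha$ for all $P,Q$ and all $s$;
- *exact* if $\mathbb P(s(Z)\le\hat q)=1-\alpha$ for all $P,Q$ and all tie-free $s$.

**Asymptotic regime.** All coverage guarantees below are finite-sample statements. We study finiteness of the bands along sequences of problems with
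$$p\to\infty,\qquad n\to\infty,\qquad \log n=o(p),\qquad K^{-1}\Sigma_0\preceq\Sigma_1\preceq K\Sigma_0,\tag{R}$$
where the constant $K$ is not known to the rule.

To *thin* the data means to keep $\lceil n/\log n\rceil$ calibration scores and move the other calibration inputs into estimation sample $0$. Thinning preserves $N_0$ and $N_1$, changes $\log n$ by a factor $1+o(1)$, and ensures $m_0\sim N_0$.

### 4.2 Exact coverage in closed form

Suppose we exchange the test input with a calibration input and let the estimation samples absorb the change, so that the empirical moments at both times stay fixed. The likelihood ratio of this move does not involve the unknown parameters.

To write it down, fix $k\in\{0,1\}$ and $x,y\in\mathbb R^p$, and put
$$a=(x-\hat\mu_k)^\top W_k^{-1}(x-\hat\mu_k),\quad b=(y-\hat\mu_k)^\top W_k^{-1}(y-\hat\mu_k),\quad c=(x-\hat\mu_k)^\top W_k^{-1}(y-\hat\mu_k).$$
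Define
$$R_k(x,y)=\Big[(1+a)(1-b)+c^2-\frac{a+b-2c}{m_k}\Big]^{r_k/2}\tag{2}$$
if the bracket is positive, and $R_k(x,y)=0$ otherwise. *Conditional WCP* is the rule (1) with $S_i=s(X_i)$ and
$$w_i=R_0(X_i,Z)\,R_1(Z,X_i).$$

**Theorem 4.1.** *If $m_0,m_1>p$, conditional WCP is valid and exact.*

*Proof sketch:* Given the empirical moments and the unordered set $\{X_1,\dots,X_n,Z\}$, the normalized weights are the probabilities that each point is the test input. See Appendix A.1. ∎

This removes the loss $\eta$ and the optimization from [1, Prop. 4.6], with no structure on the covariances. After $O((N_0+N_1)p^2)$ preprocessing, the weights cost $O(p^2+np)$ per test input. As $m_0,m_1\to\infty$ with $p$ fixed, they converge to the oracle weights $e^{\ell(X_i)-\ell(Z)}$.

### 4.3 The limit of exact coverage

Conditional WCP returns infinite bands on sufficiently fine grids. Our main result shows that every exact rule does so from the same point on. Let
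$$\Lambda=D+\frac{p^2}{4}\Big(\frac1{N_0}+\frac1{N_1}\Big).$$

**Theorem 4.2.** *Assume (R).*

*(a) If $\liminf\Lambda/\log n>1$, then for every sequence of exact rules and tie-free scores,*
$$\mathbb P(\hat q=\infty)\to1-\alpha\qquad\text{and}\qquad\mathbb P\big(s(Z)\le\hat q<\infty\big)\to0.$$

*(b) If $\limsup\Lambda/\log n<1$, then conditional WCP on the thinned data satisfies $\mathbb P(|\hat q|<\infty)\to1$ for every sequence of scores.*

*Proof sketch:* By completeness, an exact rule must cover conditionally on the empirical moments. Given these moments, the log-likelihood ratio between test and calibration inputs concentrates at $\Lambda$ instead of $D$. If $\Lambda$ exceeds $\log n$, some region contains the test input and no calibration input, and the score can be raised there unnoticed. For (b), we find a region of $P$-probability at least $e^{-\Lambda-o(\log n)}$ on which the weights are at least $n^{-o(1)}$. See Appendix A.3. ∎

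In case (a), every exact rule is asymptotically as uninformative as returning the whole space with probability $1-\alpha$ and the empty set otherwise.

**Remark 4.3 (The drift PDE).** For the equation $\partial_tu=cw$ of [1, Thm. 4.5], we have $\Sigma_1=\Sigma_0$ and $p_{\mathrm{eff}}=w^\top\Sigma_0^{-1}w$. The threshold becomes
$$\log n\sim\tfrac12c^2(t-t_{\mathrm{cal}})^2\,p_{\mathrm{eff}}+\frac{p^2}4\Big(\frac1{N_0}+\frac1{N_1}\Big).$$
Smoothness can keep the first term bounded under grid refinement. It has no effect on the second.

### 4.4 Conservative coverage

Allowing overcoverage removes the quadratic term. It is enough to certify an upper bound on the single number $\ell(Z)$, which is much easier than estimating the function $\ell$.

Truncate both estimation samples to size $m=\min(m_0,m_1)$. Put $r=m-p-2$, $\alpha_0=\alpha/6$ and $\hat\zeta=\hat\mu_1-\hat\mu_0$. Let $G_0,G_1$ be independent standard Wishart matrices with $m-1$ degrees of freedom. Let $c_1$ and $c_2$ be the $(1-\alpha_0)$-quantiles of $\lambda_{\max}(G_0)/\lambda_{\min}(G_1)$ and of $\chi^2_{m-p}$. They depend only on $m,p,\alpha$, and upper bounds on them preserve validity. Define
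$$\hat\lambda=\max\{1,\,c_1\lambda_{\max}(W_0^{-1}W_1)\},\qquad \hat H=\frac r{m-1}\operatorname{tr}(W_0^{-1}W_1)-p-\log\det(W_0^{-1}W_1),$$
$$\bar D=\frac12\Big(\hat H+\frac{3\hat\lambda(1+p/r)}{\sqrt{\alpha_0}}\Big)_++\frac12\Big(\sqrt{c_2\,\hat\zeta^\top W_0^{-1}\hat\zeta}+\sqrt{2\hat\lambda/\alpha_0}\Big)^2,\qquad \hat\tau=\bar D+\sqrt{2\hat\lambda\bar D/\alpha_0}.$$
*Certified CP* is split CP at miscoverage $\hat\beta=\alpha_0e^{-\hat\tau}$.

**Theorem 4.4.** *Certified CP is valid whenever $m\ge p+6$. Assume (R), and suppose that*
$$\limsup \frac D{\log n}<1\qquad\text{and}\qquad\liminf\frac{\min(N_0,N_1)}p>1.$$
*Then, on the thinned data, $\log(1/\hat\beta)=D+O_P(1+\sqrt D)$ and $\mathbb P(\hat q<\infty)\to1$.*

*Proof sketch:* The statistic $\hat H$ is unbiased for the covariance part of $2D$, and its variance is bounded once $m\ge(1+\epsilon)p$. Hence $\hat\tau$ is an accurate upper bound on $\ell(Z)$, and a change of measure gives coverage. See Appendix A.4. ∎

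For example, take the drift PDE with bounded $D$, $n=p$, and $2p\le m_0=m_1\le p^{1.9}$. Certified CP uses a quantile whose level stays bounded away from $1$ in probability. On the same data, every exact rule is asymptotically trivial.

Neither constant $1$ in Theorem 4.4 can be improved.

**Theorem 4.5.** *Assume (R), and consider any sequence of valid rules and any scores.*

*(a) If $\liminf D/\log n>1$, then $\liminf\mathbb P(\hat q=\infty)\ge1-\alpha$.*

*(b) If $\min(N_0,N_1)\le\gamma p$ for a constant $\gamma\in(0,1)$, then, with $\Phi$ the standard normal distribution function,*
$$\liminf\mathbb P(\hat q=\infty)\ \ge\ \Phi\Big(\Phi^{-1}(1-\alpha)-\sqrt{\tfrac12\log\tfrac1{1-\gamma}}\Big)>0.$$

*Proof sketch:* Part (a) is the importance-sampling barrier. For (b), collapse one of the two laws onto a random hyperplane, which forces infinite bands. The best test for this collapse uses a Gram determinant, and we compute its power. See Appendix A.5. ∎

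Part (b) applies even when $P=Q$. At $90\%$ coverage with $p/2$ test-time states, asymptotically at least $75\%$ of the bands are infinite.

### 4.5 Comparison with robust WCP

**Proposition 4.6.** *Assume (R) and $P=Q$, fix $\eta\in(0,1)$, and let $m=\min(m_0,m_1)$. If $\liminf m/p>1$ and $m=o(p^3/\log^2n)$, the band of [1, Prop. 4.6] is infinite with probability tending to $1$.*

*Proof sketch:* The worst case is chosen after seeing $Z$. It can spend the whole covariance uncertainty $\sqrt{p/m}$ on the direction of $Z$, whose squared length is about $p$. See Appendix A.6. ∎

## 5 Limitations

The lower bounds concern rules that access the dynamics through scores and must cover for all Gaussian pairs. Known structure, such as locality or a diagonal covariance, may lower the thresholds. In the extreme case of an exactly affine scheme with noise-free outputs, $p+1$ input–output pairs identify the scheme itself.

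Theorem 4.2(a) uses exactness only to obtain coverage conditional on the empirical moments, so its lower bound holds for every rule with that property. It says nothing about rules whose coverage is merely close to $1-\alpha$.

The thresholds are first-order asymptotics under (R). They concern finiteness of the bands and do not determine the optimal width. We report no experiments.

## 6 Discussion

With a known likelihood ratio, randomization makes WCP exact at no cost. With estimated Gaussian moments, exact coverage requires order $p/\log n$ times as many states as conservative coverage. This refines the advice of [1] to coarsen the grid, since the admissible resolution depends on the guarantee.

As an illustration, the synthetic experiments of [1] have $5000$ calibration and $1000$ test trajectories. Read at face value with $D=0$, our thresholds allow about $170$ grid points for exact coverage and about $1000$ for conservative coverage. The corresponding thresholds for structured covariances remain to be determined.

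## A Proofs

Throughout, $L=\log n$ and $\phi(x)=(x,xx^\top)$. Let $V_k$ be the sum of $\phi$ over estimation sample $k$, and set
$$T_0=V_0+\sum_{i=1}^n\phi(X_i),\qquad T_1=V_1+\phi(Z),\qquad T=(T_0,T_1).$$
We have $f_k(x)\propto e^{\langle\theta_k,\phi(x)\rangle}$ with $\theta_k=(\Sigma_k^{-1}\mu_k,-\frac12\Sigma_k^{-1})$. These natural parameters range over an open set, so $T$ is sufficient and complete [15, §4.3].

### A.1 Proof of Theorem 4.1

For $v=(v_1,v_2)$, put $\mathcal W_m(v)=v_2-v_1v_1^\top/m$. Let $h_m(v)=\det\mathcal W_m(v)^{(m-p-2)/2}$ if $\mathcal W_m(v)\succ0$, and $h_m(v)=0$ otherwise.

The mean $\hat\mu_k$ is Gaussian and independent of the Wishart matrix $W_k=\mathcal W_{m_k}(V_k)$. Since $m_k-1\ge p$, (W1) shows that $V_k$ has density proportional to $h_{m_k}(v)e^{\langle\theta_k,v\rangle}$. Changing variables from $(V_0,V_1)$ to $T$, we find that the conditional density of $(X_1,\dots,X_n,Z)$ given $T$ is proportional to
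$$h_{m_0}\Big(T_0-\sum_i\phi(x_i)\Big)\,h_{m_1}\big(T_1-\phi(z)\big).\tag{3}$$

This density is symmetric in $x_1,\dots,x_n$. Given $T$ and the set $\mathcal X=\{X_1,\dots,X_n,Z\}$, the test input therefore equals $x\in\mathcal X$ with probability
$$\rho(x)\propto h_{m_0}\Big(T_0-\sum_{y\in\mathcal X}\phi(y)+\phi(x)\Big)\,h_{m_1}\big(T_1-\phi(x)\big).$$
In particular,
$$\frac{\rho(X_i)}{\rho(Z)}=\frac{h_{m_0}(V_0+\phi(X_i)-\phi(Z))}{h_{m_0}(V_0)}\cdot\frac{h_{m_1}(V_1+\phi(Z)-\phi(X_i))}{h_{m_1}(V_1)}.$$

Let $U$ be the matrix with columns $x-\hat\mu_k$ and $y-\hat\mu_k$. Direct expansion gives
$$\mathcal W_{m_k}(V_k+\phi(x)-\phi(y))=W_k+UCU^\top,\qquad C=\begin{pmatrix}1-1/m_k&1/m_k\\1/m_k&-1-1/m_k\end{pmatrix}.$$
Since $\det C=-1$, the determinant ratio $\det(I_2+CU^\top W_k^{-1}U)$ equals the bracket in (2). The matrix $C$ has only one negative eigenvalue, so $W_k+UCU^\top\succ0$ exactly when this bracket is positive. Hence $\rho(X_i)/\rho(Z)=w_i$, and
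$$\pi(s(Z))=\xi\rho(Z)+\sum_{x\in\mathcal X\setminus\{Z\}}\rho(x)\mathbf 1\{s(x)\ge s(Z)\}.$$

Suppose the scores are distinct, as they are almost surely for tie-free $s$. Given $T$, $\mathcal X$ and $Z=x$, the right side is uniform on an interval of length $\rho(x)$. These intervals partition $[0,1]$. Thus $\pi(s(Z))$ is uniform, and coverage is exactly $1-\alpha$. If there are ties, breaking them by a fixed order on $\mathbb R^p$ gives a uniform variable no larger than $\pi(s(Z))$. Coverage is then at least $1-\alpha$. ∎

### A.2 Three lemmas

When $N_0,N_1\ge p+2$, let $f_0^T$ and $f_1^T$ be the conditional densities of $X_1$ and $Z$ given $T$. They are computed in (5) below.

**Lemma A.1.** *(a) If the rule is valid, or if it is exact and $s$ is tie-free, then*
$$\mathbb P(\hat q=\infty)\ge1-\alpha-\int\min(f_1,nf_0).$$
*(b) If the rule is exact, $s$ is tie-free and $N_0,N_1\ge p+2$, then*
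$$\mathbb P(\hat q=\infty)\ge1-\alpha-\mathbb E\min\{1,\;nf_0^T(Z)/f_1^T(Z)\}.$$

*Proof.* For a Borel set $A$ and $j\in\mathbb N$, let $s'=s+j\mathbf 1_A$. This function is tie-free if $s$ is. Let $\hat q'$ be the output of the rule for $s'$, with the same states and randomness. If no $X_i$ lies in $A$, then $\hat q'=\hat q$. Therefore
$$\mathbf 1\{s'(Z)\le\hat q'\}\le\mathbf 1\{\hat q\ge j\}+\mathbf 1\{Z\notin A\}+\sum_i\mathbf 1\{X_i\in A\}.\tag{4}$$
For (a), take expectations with $A=\{f_1>nf_0\}$ and let $j\to\infty$.

For (b), fix $A$ and $j$. The left side of (4) is a bounded statistic with mean $1-\alpha$ under every pair $(P,Q)$. By sufficiency and completeness, its conditional mean given $T$ is $1-\alpha$ almost surely.

Let $\mathcal A$ be a countable algebra generating the Borel sets. Condition (4) on $T$ and let $j\to\infty$. Almost surely, and simultaneously for all $A\in\mathcal A$,
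$$1-\alpha\le\mathbb P(\hat q=\infty\mid T)+\int_{A^c}f_1^T+n\int_Af_0^T.$$
For each fixed value of $T$, every Borel set can be approximated by members of $\mathcal A$ in the finite measure $(f_0^T+f_1^T)\,dx$. The inequality thus extends to $A=\{f_1^T>nf_0^T\}$. Taking expectations proves (b). ∎

**Lemma A.2.** *Let $\lambda_j$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, let $\lambda=\max(1,\max_j\lambda_j)$, and let $\zeta=\Sigma_0^{-1/2}(\mu_1-\mu_0)$. Then $\mathbb E\ell(Z)=D$ and*
$$\operatorname{Var}\ell(Z)\le\tfrac12\sum_j(\lambda_j-1)^2+\lambda|\zeta|^2\le2\lambda D.$$
*Under (R), if $\liminf D/L>1$, then $\int\min(f_1,nf_0)\to0$.*

*Proof.* Use coordinates with $P=\mathcal N(0,I)$ and $Q=\mathcal N(\zeta,\Sigma)$. Write $Z=\zeta+\Sigma^{1/2}g$ with $g$ standard normal. Up to a constant, $\ell(Z)=\frac12g^\top(\Sigma-I)g+\zeta^\top\Sigma^{1/2}g$, which gives the first inequality. The second follows from
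$$2D=\sum_j(\lambda_j-1-\log\lambda_j)+|\zeta|^2,\qquad x-1-\log x\ge\frac{(x-1)^2}{2\max(1,x)}.$$
Finally, $\int\min(f_1,nf_0)=\mathbb E\min(1,e^{L-\ell(Z)})$. This tends to $0$ by Chebyshev's inequality. ∎

For the last lemma, assume (R) and $D=O(L)$, and put $\varepsilon=\sqrt{L/p}\to0$. Use coordinates in which $Q=\mathcal N(0,I)$. This changes neither the weights nor any density ratio.

Let $\mathcal N(\mu,\Sigma)$ be either $P$ or $Q$, and put $\Omega=\Sigma^{-1}$. By (R) and Lemma A.2,
$$\|\Omega\|+\|\Sigma\|=O(1),\qquad\|\Omega-I\|_F^2+|\mu|^2=O(L).$$
Consider a sample from this law whose size $m$ satisfies $p^2/m=O(L)$. Denote its mean by $\hat\mu$ and its centered sum of squares by $W=(m-1)\Sigma^{1/2}(I+E)\Sigma^{1/2}$. By (W2), $\|E\|=O_P(\varepsilon)$. Define
$$d(x)=(x-\mu)^\top\Omega(x-\mu),\qquad\hat d(x)=(x-\hat\mu)^\top\hat\Omega(x-\hat\mu),\qquad\hat\Omega=(m-p-2)W^{-1}.$$

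**Lemma A.3.** *Let $F$ be a random symmetric matrix with $\|F\|=O_P(\varepsilon)$. Given $F$ and the sample, let $Y\sim\mathcal N(0,I+F)$ whenever $I+F\succ0$. Then*
$$\hat d(Y)=d(Y)-\operatorname{tr}(EF)+o_P(L)=p+o_P(p),$$
$$\ell(Y)=D+\tfrac12\operatorname{tr}\big((\Sigma_0^{-1}-I)F\big)+o_P(L).$$

*Proof.* Put $B=\hat\Omega-\Omega=\Omega^{1/2}J\Omega^{1/2}$. In operator norm,
$$J=\Big(1-\frac{p+1}{m-1}\Big)(I+E)^{-1}-I=-E+E^2-\frac{p+1}{m-1}I+O_P(\varepsilon^3).$$
By (W3), $\operatorname{tr}E=o_P(1)$, and the traces of the two middle terms cancel up to $o_P(1)$. Since $p\varepsilon^3=\varepsilon L$, we get $\operatorname{tr}J=o_P(L)$.

The expansion also gives $\|J\|=O_P(\varepsilon)$ and $\|J+E\|_F=O_P(\varepsilon\sqrt L)$. Moreover, $\|B-J\|_F=O(\|J\|\,\|\Omega-I\|_F)$. Consequently,
$$\|B\|=O_P(\varepsilon),\qquad\|B+E\|_F=O_P(\varepsilon\sqrt L).$$
By Cauchy–Schwarz and (W3),
$$\operatorname{tr}B=\operatorname{tr}J+\operatorname{tr}\big((\Omega-I)(J+E)\big)-\operatorname{tr}\big((\Omega-I)E\big)=o_P(L).$$

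Write $\hat d(y)-d(y)=y^\top By-2b^\top y+c$, with $b=\hat\Omega\hat\mu-\Omega\mu$ and $c=\hat\mu^\top\hat\Omega\hat\mu-\mu^\top\Omega\mu$. Since $|\hat\mu-\mu|=O_P(\varepsilon)$, we have $|b|=O_P(\varepsilon\sqrt L)$ and $c=O_P(\varepsilon L)$. Also $\|F\|_F=O_P(\sqrt L)$. The conditional mean of $\hat d(Y)-d(Y)$ is therefore
$$\operatorname{tr}B+\operatorname{tr}(BF)+c=-\operatorname{tr}(EF)+o_P(L).$$
Its conditional variance is $O_P(\|B\|_F^2+|b|^2)=O_P(L)$. This proves the first equality.

The variable $d(Y)$ has conditional mean $\operatorname{tr}(\Omega(I+F))+\mu^\top\Omega\mu=p+o_P(p)$ and conditional variance $O_P(p)$. As $\operatorname{tr}(EF)=O_P(L)$, the second equality follows.

Finally, $\ell(y)=\frac12y^\top(\Sigma_0^{-1}-I)y-\mu_0^\top\Sigma_0^{-1}y+\text{const}$. So $\ell(Y)$ has conditional mean $D+\frac12\operatorname{tr}((\Sigma_0^{-1}-I)F)$ and conditional variance $O_P(L)$. ∎

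### A.3 Proof of Theorem 4.2

**Reduction for (a).** Exactness gives
$$\mathbb P(\hat q=\infty)+\mathbb P(s(Z)\le\hat q<\infty)=1-\alpha.$$
It therefore suffices to prove $\liminf\mathbb P(\hat q=\infty)\ge1-\alpha$. Along indices with $D\ge2L$, this follows from Lemmas A.1(a) and A.2. So assume $D<2L$.

If $N_k<p^2/(8L)$, add estimation states that the rule ignores until $N_k=\lceil p^2/(8L)\rceil$. The rule stays exact. The hypothesis of (a) still holds, because then $p^2/(4N_k)=(2-o(1))L$. We may thus assume $p^2/N_k=O(L)$, which implies $N_k/p\to\infty$. By Lemma A.1(b), it remains to show that
$$\log\frac{f_1^T(Z)}{f_0^T(Z)}=\Lambda+o_P(L).$$

**The conditional densities.** Fix $k$ and write $N=N_k$. Let $\bar x$ and $\bar W=(N-1)\Sigma_k^{1/2}(I+\bar E)\Sigma_k^{1/2}$ be the mean and the centered sum of squares of all $N$ states from law $k$.

As in (3), $f_k^T(x)\propto h_{N-1}(T_k-\phi(x))$. Removing $x$ changes $\bar W$ to $\bar W-\frac N{N-1}(x-\bar x)(x-\bar x)^\top$. Put $u(x)=\frac N{N-1}(x-\bar x)^\top\bar W^{-1}(x-\bar x)$. Normalizing by a beta integral gives the classical formula [25]
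$$f_k^T(x)=\Big(\frac N{(N-1)\pi}\Big)^{p/2}\frac{\Gamma(\frac{N-1}2)}{\Gamma(\frac{N-p-1}2)}\,\frac{(1-u(x))^{(N-p-3)/2}}{\sqrt{\det\bar W}}\,\mathbf 1\{u(x)<1\}.\tag{5}$$

Let $d_k$ be the function $d$ for law $k$, and let $\psi=\Gamma'/\Gamma$. Where $u(x)<1$,
$$\log\frac{f_k^T(x)}{f_k(x)}=\gamma_N-\frac12\log\det(I+\bar E)+\frac12d_k(x)+\frac{N-p-3}2\log(1-u(x)),\tag{6}$$
with
$$\gamma_N=\frac p2\log\frac N{N-1}+\int_0^{p/2}\Big[\psi\Big(\frac{N-1}2-v\Big)-\log\frac{N-1}2\Big]dv.$$
Since $\psi(x)=\log x+O(1/x)$, we have $\gamma_N=-p^2/(4N)+o(L)$. By (W2) and (W3),
$$-\tfrac12\log\det(I+\bar E)=-\tfrac12\operatorname{tr}\bar E+\tfrac14(1+o_P(1))\|\bar E\|_F^2=\frac{p^2}{4N}+o_P(L).$$
The first two terms of (6) thus sum to $o_P(L)$.

**Evaluation at the test input.** For $k=0$, the point $Z$ is independent of all $N_0$ states. Apply Lemma A.3 to that whole sample with $F=0$. Then
$$u(Z)=\frac{N_0\,\hat d(Z)}{(N_0-1)(N_0-p-2)}=(1+o_P(1))\frac p{N_0}.$$
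Expanding the logarithm to second order, the last term of (6) is $-\frac12\hat d(Z)-p^2/(4N_0)+o_P(L)$. Since $\hat d(Z)=d_0(Z)+o_P(L)$,
$$\log\frac{f_0^T(Z)}{f_0(Z)}=-\frac{p^2}{4N_0}+o_P(L).$$

For $k=1$, the point $Z$ is one of the $N_1$ states. Let $\hat d_1$ be built from the other $m_1$. Then $N_1-p-3=r_1$, and
$$1-u(Z)=\frac{\det W_1}{\det\bar W}=\Big(1+\frac{m_1\hat d_1(Z)}{N_1r_1}\Big)^{-1}.$$
The last term of (6) is now $-\frac12\hat d_1(Z)+p^2/(4N_1)+o_P(L)$. Lemma A.3 gives
$$\log\frac{f_1^T(Z)}{f_1(Z)}=\frac{p^2}{4N_1}+o_P(L).$$
Together with $\ell(Z)=D+o_P(L)$, these two expansions prove (a).

**A law under which the weights are large.** For (b), the hypothesis and thinning give $D=O(L)$, $m_k\sim N_k$ and $p^2/m_k=O(L)$. In particular, $m_k>p$ eventually. Put $\Delta=\frac{p^2}4(m_0^{-1}+m_1^{-1})$, so that $\Lambda=D+\Delta+o(L)$.

Let $E_k$ and $\hat d_k$ belong to estimation sample $k$, and set
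$$F=E_1-E_0,\qquad\tilde Q=\mathcal N(0,I+F),\qquad w(x)=R_0(x,Z)R_1(Z,x).$$
The law $\tilde Q$ is defined with probability tending to $1$. Given the estimation samples and $Z$, draw an auxiliary point $Y\sim\tilde Q$. By (W3) and the independence of $E_0$ and $E_1$,
$$\|F\|_F^2=4\Delta+o_P(L),\qquad\operatorname{tr}\big((\Sigma_0^{-1}-I)F\big)=o_P(1).$$
Lemma A.3 shows that both $\ell(Y)$ and $\ell(Z)$ equal $D+o_P(L)$.

The variable $\log\frac{d\tilde Q}{dQ}(Y)$ has conditional mean $\frac12(\operatorname{tr}F-\log\det(I+F))=\Delta+o_P(L)$ and conditional variance $\frac12\|F\|_F^2$. Hence
$$\log\frac{d\tilde Q}{dP}(Y)=\Lambda+o_P(L).\tag{7}$$

The bracket in (2) is at least $(1+a)(1-b)-2(a+b)/m_k$, where $a=\hat d_k(x)/r_k$ and $b=\hat d_k(y)/r_k$. For $x,y\in\{Y,Z\}$, both $a$ and $b$ equal $(1+o_P(1))p/m_k$ by Lemma A.3. A second-order expansion gives
$$\log R_k(x,y)\ge\tfrac12\big(\hat d_k(x)-\hat d_k(y)\big)-\frac{p^2}{2m_k}-o_P(L).$$
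Now use Lemma A.3 and $\ell=\frac12(d_0-d_1)+\text{const}$ to obtain
$$\log w(Y)\ge\ell(Y)-\ell(Z)+\tfrac12\operatorname{tr}\big((E_1-E_0)F\big)-2\Delta-o_P(L)=-o_P(L).\tag{8}$$

**Counting calibration points.** Choose $\epsilon>0$ with $\Lambda\le(1-5\epsilon)L$ eventually, and let
$$A=\Big\{x:\ w(x)\ge e^{-\epsilon L},\ \ \frac{d\tilde Q}{dP}(x)\le e^{\Lambda+\epsilon L}\Big\}.$$
By (7) and (8), $\tilde Q(A)\ge\frac12$ with probability tending to $1$. In that case $P(A)\ge\frac12e^{-\Lambda-\epsilon L}$.

The retained calibration inputs are independent of $A$, and eventually there are at least $e^{(1-\epsilon)L}$ of them. The number falling in $A$ is thus conditionally binomial with mean at least $\frac12e^{3\epsilon L}$. Hence $\sum_iw_i\ge\frac14e^{2\epsilon L}$ with probability tending to $1$. By (1), $|\hat q|<\infty$ as soon as $1/(1+\sum_iw_i)<\min(\alpha,1-\alpha)$. ∎

### A.4 Proof of Theorem 4.4

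The statistic $\hat\tau$ is affine invariant, so take $P=\mathcal N(0,I)$ and $Q=\mathcal N(\zeta,\Sigma)$. Then $W_0=G_0$ and $W_1=\Sigma^{1/2}G_1\Sigma^{1/2}$. Put $\nu=m-1$ and $H=\operatorname{tr}\Sigma-p-\log\det\Sigma$, so that $2D=H+|\zeta|^2$. Let $\lambda$ be as in Lemma A.2.

**Mean and variance of $\hat H$.** Let $M=W_1/\nu$. Gaussian moment formulas give
$$\operatorname{Var}(\operatorname{tr}M)=\frac{2\operatorname{tr}\Sigma^2}\nu\le2\lambda^2,\qquad\mathbb E(\operatorname{tr}M)^2\le\lambda^2(p^2+2),$$
$$\mathbb E\|M\|_F^2=\Big(1+\frac1\nu\Big)\operatorname{tr}\Sigma^2+\frac{(\operatorname{tr}\Sigma)^2}\nu\le2\lambda^2p.$$
For $r\ge4$ we have $(r+1)(r-2)\ge r^2/2$. Conditioning on $M$ and using (W4), the term $r\operatorname{tr}(G_0^{-1}M)$ has mean $\operatorname{tr}\Sigma$ and variance at most
$$2\lambda^2+\frac{2\lambda^2(2p^2+4+4rp)}{r^2}\le4\lambda^2(1+p/r)^2.$$

Next, $\log\det(W_0^{-1}W_1)=\log\det\Sigma+\log\det G_1-\log\det G_0$ has mean $\log\det\Sigma$. Since $\operatorname{Var}\log\chi_j^2=\psi'(j/2)\le2/(j-2)$, (W1) bounds its variance by $4p/r\le(1+p/r)^2$. Thus $\mathbb E\hat H=H$, and the standard deviation of $\hat H$ is at most $3\lambda(1+p/r)$.

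**Validity.** Each of the following five statements fails with probability at most $\alpha_0$.

1. $\lambda\le\hat\lambda$, because $\lambda_{\max}(W_0^{-1}W_1)\ge\lambda_{\max}(\Sigma)\lambda_{\min}(G_1)/\lambda_{\max}(G_0)$.
2. $H\le\hat H+3\lambda(1+p/r)/\sqrt{\alpha_0}$, by Chebyshev's inequality.
3. $|\hat\zeta|^2\le c_2\,\hat\zeta^\top W_0^{-1}\hat\zeta$, by (W1) and the independence of $\hat\zeta$ and $W_0$.
4. $|\hat\zeta-\zeta|^2\le2\lambda/\alpha_0$, because the left side has mean $(p+\operatorname{tr}\Sigma)/m\le2\lambda$.
5. $\ell(Z)\le D+\sqrt{2\lambda D/\alpha_0}$, by Lemma A.2 and Chebyshev's inequality.

The first four imply $D\le\bar D$, and all five imply $\ell(Z)\le\hat\tau$.

Let $X'\sim P$ be a fresh state, and condition on the estimation samples, which determine $\hat\tau$. The threshold does not depend on $Z$. A change of measure and the split CP guarantee give
$$\mathbb P\big(s(Z)>\hat q,\ \ell(Z)\le\hat\tau\big)\le e^{\hat\tau}\,\mathbb P\big(s(X')>\hat q\big)\le e^{\hat\tau}\hat\beta=\alpha_0.$$
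The total miscoverage is therefore at most $6\alpha_0=\alpha$.

**Finiteness.** After thinning, $\liminf m/p>1$. Hence $p/r=O(1)$, and (W2) gives $c_1=O(1)$ and $\hat\lambda=O_P(1)$. The moment bounds above give $\hat H=H+O_P(1)$ and $|\hat\zeta|=|\zeta|+O_P(1)$. By (W1),
$$c_2\,\hat\zeta^\top W_0^{-1}\hat\zeta=\big(1+O_P(p^{-1/2})\big)|\hat\zeta|^2.$$
Since $|\zeta|^2\le2D=o(p)$, we obtain $\hat\tau=D+O_P(1+\sqrt D)$. As $\limsup D/L<1$, it follows that $\hat\beta\lceil n/\log n\rceil\to\infty$ in probability. The threshold is then finite with probability tending to $1$. ∎

### A.5 Proof of Theorem 4.5

Part (a) follows from Lemmas A.1(a) and A.2. For (b), choose $k$ with $N_k\le\gamma p$. By adding ignored states, assume $N_k=N=\lfloor\gamma p\rfloor\le p-1$. Use coordinates in which law $k$ is $\mathcal N(0,I)$.

**Collapsing one direction.** Keep $p$, $n$, $s$ and the other law fixed. Replace law $k$ by $\mathcal N(0,I-(1-\sigma^2)vv^\top)$, where $|v|=1$ and $\sigma>0$. As $\sigma\to0$, its density tends to $0$ off the hyperplane $v^\perp$. By dominated convergence, $\int\min(f_1,nf_0)\to0$.

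Lemma A.1(a) now gives $\liminf_{\sigma\to0}\mathbb P(\hat q=\infty)\ge1-\alpha$. By Fatou's lemma, the same holds for the mixture in which $v$ is uniform on the sphere.

**Reduction to Gram matrices.** Let $U$ be the $p\times N$ matrix of states from law $k$. The conditional probability of $\{\hat q=\infty\}$ given $U$ is the same function of $U$ under the original law and under every mixture. All these laws of $U$ are invariant under orthogonal maps of $\mathbb R^p$. Averaging over the orthogonal group, we may replace that function by a function $g(U^\top U)\in[0,1]$.

Let $C_\nu$ be a standard $N\times N$ Wishart matrix with $\nu$ degrees of freedom. Under the original law, $U^\top U$ is distributed as $C_p$. Under the mixture, it is distributed as $C_{p-1}+\sigma^2zz^\top$, with $z$ an independent standard normal vector. Since $C_{p-1}$ has a density, the latter law converges to that of $C_{p-1}$ in total variation as $\sigma\to0$. Therefore $\mathbb Eg(C_{p-1})\ge1-\alpha$.

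**The optimal test.** By (W1), the density ratio of $C_p$ to $C_{p-1}$ is proportional to $\sqrt{\det}$. Let $c$ be the $(1-\alpha)$-quantile of $\log\det C_{p-1}$. The Neyman–Pearson lemma gives, under the original law,
$$\mathbb P(\hat q=\infty)=\mathbb Eg(C_p)\ge\mathbb P(\log\det C_p\le c).$$

By (W1), each log-determinant is a sum of $N$ independent variables $\log\chi^2_j$ with $j\ge(1-\gamma)p$. These have variances $2/j+O(p^{-2})$ and fourth central moments $O(p^{-2})$. By Lyapunov's theorem, both centered sums are asymptotically normal with variance $2\log\frac1{1-\gamma}$. Their means differ by
$$\psi\Big(\frac p2\Big)-\psi\Big(\frac{p-N}2\Big)\to\log\frac1{1-\gamma}.$$
Dividing this difference by the standard deviation gives the stated bound. ∎

### A.6 Proof of Proposition 4.6

The robust threshold of [1] is the supremum of the ordinary WCP thresholds over a confidence region. The construction is affine equivariant, so take $P=Q=\mathcal N(0,I)$ and write the sample covariances as $\hat\Sigma_k=I+E_k$. The region contains all parameters with means $\hat\mu_k$ and precision matrices $\Omega_k$ satisfying
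$$a_k\hat\Sigma_k^{-1}\preceq\Omega_k\preceq b_k\hat\Sigma_k^{-1}.$$
Here $[a_k,b_k]$ is a deterministic interval that contains the spectrum of $I+E_k$ with probability at least $1-\eta$.

**Size of the region.** Put $\kappa_k=\sqrt{p/m_k}$, and let $e_j$ be the eigenvalues of $E_k$. From $\sum_j(e_{\max}-e_j)(e_j-e_{\min})\ge0$, together with (W2) and (W3), we get
$$-e_{\max}e_{\min}\ge(1-o_P(1))\kappa_k^2.$$
With probability tending to $1$, (W2) gives $\|E_k\|\le4\kappa_k$, so that $e_{\max}\ge\kappa_k/5$ and $e_{\min}\le-\kappa_k/5$. Since $\eta<1$, eventually $a_k\le1-\kappa_k/5$ and $b_k\ge1+\kappa_k/5$.

**A bad parameter in the region.** Let $\kappa=\sqrt{p/m}$ and $v=Z/|Z|$, and choose $k$ with $m_k=m$. Set
$$\Omega_k=\hat\Sigma_k^{-1}+(-1)^k\frac\kappa{25}vv^\top,\qquad\Omega_{1-k}=\hat\Sigma_{1-k}^{-1}.$$
With probability tending to $1$ we have $\hat\Sigma_k^{-1}\succeq I/5$, and this choice lies in the region. Up to a constant, its log weight is $\hat\ell(x)+\frac\kappa{50}(v^\top x)^2$, where $\hat\ell$ is the plug-in log-likelihood ratio.

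The function $\hat\ell$ is a quadratic polynomial independent of $X_1,\dots,X_n,Z$. By (W2) and $\liminf m/p>1$, its Hessian has operator norm $O_P(\kappa)$ and its linear coefficient has length $O_P(\kappa)$.

The Hanson–Wright inequality [26] states that, for standard normal $g$ and an absolute constant $C$,
$$\mathbb P\big(|g^\top Mg-\operatorname{tr}M|>C(\|M\|_F\sqrt x+\|M\|x)\big)\le2e^{-x}.$$
With a Gaussian tail bound for the linear term and a union bound, $\hat\ell$ varies by $O_P(\kappa\sqrt{pL})=o_P(\kappa p)$ over the $n+1$ inputs. Moreover, $(v^\top Z)^2=(1+o_P(1))p$ and $\max_i(v^\top X_i)^2=O_P(L)$.

The test weight therefore exceeds every calibration weight by a factor of at least $\exp((\frac1{50}-o_P(1))\kappa p)$. By hypothesis, $\kappa p/L=\sqrt{p^3/m}/L\to\infty$. The normalized test weight tends to $1$ in probability, so the band is infinite with probability tending to $1$. ∎
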